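# Optimal Submatrix Selection for Random Matrices with Orthonormal Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the largest squared smallest singular value among the $k\times k$ submatrices of a Haar-distributed real $n\times k$ matrix with orthonormal columns. As $n\to\infty$, for arbitrary $1\le k<n$, it is asymptotic in probability to $2\log\binom nk/(k(n-k))$. Thus the Goreinov–Tyrtyshnikov–Zamarashkin bound $1/n$ holds for such matrices with high probability, with a factor of at least $8\log 2-o(1)$ to spare.

When $k/n$ tends to a limit in $(0,1)$, we prove that two broad families of methods miss the submatrices that meet this bound. First, with high probability these submatrices have exponentially small mass under every weighting that increases with the volume, and the maximum-volume submatrix gives only $o(1/n)$. Second, a rule that finds one of them with probability bounded away from zero must change $\Omega(n/\log n)$ indices, on average, when one row of the underlying Gaussian matrix is resampled. Rules that change only polylogarithmically many indices improve the classical maximum-volume bound by at most a polylogarithmic factor.

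## 1 Introduction

Let $n>k\ge1$, and let $U$ be a real $n\times k$ matrix with $U^TU=I_k$. For a subset $I$ of $[n]=\{1,\dots,n\}$, let $U_I$ denote the corresponding row submatrix. Put

$$\Lambda(U)=\max_{|I|=k}\sigma_{\min}(U_I)^2,\qquad d_I=\det(U_I)^2,\qquad N=\binom nk. \tag{1}$$

The conjecture of Goreinov, Tyrtyshnikov, and Zamarashkin [1] states that $\Lambda(U)\ge1/n$. It is known for $k=2$ [2] and for $n\le7$ [3]. The set that maximizes $d_I$ gives $\Lambda(U)\ge[k(n-k)+1]^{-1}$, and exchange algorithms attain this up to a constant factor [4]. For $k$ proportional to $n$, this bound has order $n^{-2}$, whereas the conjectured order is $n^{-1}$.

Xiao [5] improved the bound for $k=3$ by averaging characteristic polynomials with the weights $d_I$. This raises two questions in high dimension. How well conditioned is the best submatrix of a typical matrix? Can determinant weights, or any rule as regular as sampling from them, locate a comparable submatrix? We answer both.

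From now on $A$ is an $n\times k$ matrix with independent standard Gaussian entries, and $U=A(A^TA)^{-1/2}$. Thus $U$ is Haar distributed. Limits are taken as $n\to\infty$ with $k=k(n)$, and "with high probability" means with probability tending to one. Define

$$\tau_{n,k}=\frac{2\log N}{k(n-k)},\qquad h(\alpha)=-\alpha\log\alpha-(1-\alpha)\log(1-\alpha). \tag{2}$$

**Theorem 1.1.** *For every sequence $1\le k(n)<n$,*

$$\Lambda(U)/\tau_{n,k}\longrightarrow1\quad\text{in probability.}$$

*For each fixed $\theta\in(0,1)$, with high probability the number of $k$-sets $I$ with $\sigma_{\min}(U_I)^2\ge\theta\tau_{n,k}$ is $N^{1-\theta+o(1)}$.*

If $k/n\to\alpha\in(0,1)$, the theorem gives

$$n\Lambda(U)\longrightarrow\frac{2h(\alpha)}{\alpha(1-\alpha)}\ge8\log2=5.545\ldots,$$

with equality at $\alpha=1/2$. If $k/n$ tends to $0$ or $1$, then $n\Lambda(U)\to\infty$. In every case, with high probability at least $N^{4/5}$ submatrices satisfy the conjectured bound.

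The remaining theorems concern the family

$$\mathcal G_c=\{I:\ |I|=k,\ \sigma_{\min}(U_I)^2\ge c/n\},$$

where $c>0$ is fixed but may be arbitrarily small.

**Theorem 1.2.** *Suppose $k/n\to\alpha\in(0,1)$. Then*

$$\frac{\log(N\max_Id_I)}{\sqrt{n\log n}}\longrightarrow\sqrt{2h(\alpha)}\quad\text{in probability.} \tag{3}$$

*For every $c>0$ there is $c'>0$ such that, with high probability, no set in $\mathcal G_c$ has maximum volume, and*

$$\sum_{I\in\mathcal G_c}\varphi(d_I)\le e^{-c'n}\sum_{|I|=k}\varphi(d_I) \tag{4}$$

*simultaneously for all nondecreasing $\varphi:[0,1]\to[0,\infty)$.*

In particular, the maximum-volume submatrix satisfies $n\sigma_{\min}(U_I)^2\to0$ in probability. Inequality (4) covers uniform weights, determinant weights, and all their positive powers.

A *selection rule* assigns to $A$, measurably, a probability distribution $\mu_A$ on $k$-subsets of $[n]$. Its output $I_0$ is drawn from $\mu_A$. Let $A^{(i)}$ be obtained by replacing row $i$ with an independent copy. Adapting a definition of Varma and Yoshida [6], we call

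$$\Delta=\frac1n\sum_{i=1}^n\mathbb E\,\operatorname{dist}(\mu_A,\mu_{A^{(i)}})$$

the *sensitivity* of the rule. Here $\operatorname{dist}$ is the minimum of $\mathbb E|I\triangle J|$ over all couplings. Every rule has $\Delta\le n$. Sampling with the weights $d_I$ has $\Delta\le4$ (Proposition 5.5).

**Theorem 1.3.** *Suppose $k/n\to\alpha\in(0,1)$, and let $c>0$. There are $\eta,C>0$, depending only on $\alpha$ and $c$, with the following properties.*

*(a) For every rule of sensitivity $\Delta$,*

$$\mathbb P\big(\exists I\in\mathcal G_c:\ |I\triangle I_0|\le\eta n\big)\le C\Delta\frac{\log n}{n}+o(1).$$

*(b) Let $F(A)\in\mathbb R^n$ be a sum of square-integrable functions, each depending on at most $D$ rows of $A$. If $\mathbb E\|F(A)\|^2\le Kn$, then*

$$\mathbb P\big(\exists I\in\mathcal G_c:\ \|F(A)-\mathbf 1_I\|^2\le\eta n\big)\le CKD\frac{\log n}{n}+o(1).$$

*The error terms do not depend on the rule or on $F$.*

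Part (b) includes polynomials of degree $D$ in the entries of $A$. For $c<8\log2$, exhaustive search succeeds with $\Delta,D\le n$. The thresholds in both parts are therefore optimal up to the logarithm. For small sensitivity the obstruction extends almost down to the classical bound, which has order $1/n$ for $\sigma_{\min}$.

**Theorem 1.4.** *Suppose $k/n\to\alpha\in(0,1)$, and let $\varepsilon>0$. There is $C=C(\alpha,\varepsilon)$ such that the following holds for every rule of sensitivity $\Delta$ and every $r\ge0$. With probability at least $1-\varepsilon-o(1)$, all $k$-sets $I$ with $|I\triangle I_0|\le r$ satisfy*

$$\sigma_{\min}(U_I)\le C(\Delta+r+1)\frac{\log n}{n}.$$

Theorem 1.1 is proved by replacing the determinant weight with a power of the ratio between a determinant and a characteristic polynomial. This weight translates a Wishart matrix by a multiple of the identity, and its conditional expectations are explicit. Translation is the classical way to compute the law of the smallest eigenvalue of a single Wishart matrix [7]. Our treatment of the second moment is modeled on small subgraph conditioning [8]. The proof of Theorem 1.3 draws on overlap-gap arguments [9] and on the resampling argument of Mallarapu and Sellke for number partitioning [10]. The opposite extreme, the worst square submatrix of a Gaussian matrix, was studied by Shmalo [11].

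The conjecture for every $U$ remains open. Theorems 1.3 and 1.4 apply to the stated classes of rules. They are not lower bounds for all polynomial-time algorithms, and we do not claim that greedy pivoting has small sensitivity.

## 2 Translated Wishart Matrices

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $a_i$ for row $i$ of $A$. Since $A_I=U_I(A^TA)^{1/2}$,

$$\sigma_{\min}(U_I)^{-2}=1+\|A_{I^c}A_I^{-1}\|^2,\qquad \sigma_{\min}(A_I)\ge\sigma_{\min}(A)\,\sigma_{\min}(U_I). \tag{5}$$

We use the following standard facts about a $j\times m$ standard Gaussian matrix $X$. For the first two see [12, 13], and for the third see [14, Proposition 10.1].

- **(G1)** If $f$ is $L$-Lipschitz, then $\mathbb Ee^{f(X)-\mathbb Ef(X)}\le e^{L^2/2}$. For any measurable set $\mathcal A$, the probability that $X$ is at distance more than $u$ from $\mathcal A$ is at most $e^{-u^2/4}/\mathbb P(X\in\mathcal A)$. Both statements refer to the Frobenius norm.
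- **(G2)** If $j\le m$, then $\mathbb P(\sigma_{\min}(X)\le\sqrt m-\sqrt j-u)\le e^{-u^2/2}$.
- **(G3)** For a fixed matrix $B$, $\mathbb E\|XB\|\le\sqrt j\,\|B\|+\|B\|_F$.

For $j\le m$, let $\mathcal W(j,m)$ be the law of $XX^T$. Its density on positive definite matrices is proportional to

$$\det(W)^{(m-j-1)/2}e^{-\operatorname{tr}W/2}. \tag{6}$$

Its determinant is distributed as a product of independent variables $\chi^2_i$, $m-j<i\le m$ [15]. The variable $\log(\chi_i^2/i)$ has mean in $[-2/i,0]$ and variance at most $6/i$.

**Lemma 2.1.** *Let $W\sim\mathcal W(p,p+\nu)$ with an integer $\nu\ge0$, and let $S\succeq0$. Then*

$$\mathbb P(W\succeq S)\le\exp\Big(-\tfrac12\operatorname{tr}S+\nu\sqrt{\operatorname{tr}S}\Big)\le\exp\Big(\nu^2-\tfrac14\operatorname{tr}S\Big).$$

*Proof.* Substitute $W=Z+S$ in (6). If $\nu=0$, the first inequality follows from $\det(Z+S)\ge\det Z$.

Let $\nu\ge1$ and $a=(\nu-1)/2$. If $Y$ is a $p\times(p+1)$ standard Gaussian matrix, then $YY^T$ has density proportional to $e^{-\operatorname{tr}Z/2}$. Hence

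$$\mathbb P(W\succeq S)=e^{-\operatorname{tr}S/2}\frac{f(1)}{f(0)},\qquad f(u)=\mathbb E\det(YY^T+uS)^a.$$

By continuity we may assume $S\succ0$. Fix $u>0$ and put $R=YY^T+uS$ and $M=uSR^{-1}$. The eigenvalues of $M$ lie in $[0,1]$. Let $\mathbb E_u$ denote expectation for the density proportional to $\det(R)^ae^{-\|Y\|_F^2/2}$.

The vector field $Y\mapsto MY$ has differential

$$H\mapsto MH-M(HY^T+YH^T)R^{-1}Y.$$

Its divergence is therefore

$$(p+1)\operatorname{tr}M-(p-\operatorname{tr}M)\operatorname{tr}M-(\operatorname{tr}M-\operatorname{tr}M^2)=(\operatorname{tr}M)^2+\operatorname{tr}M^2.$$

Integration by parts gives

$$\mathbb E_u\big[(\operatorname{tr}M)^2+\operatorname{tr}M^2+2a(\operatorname{tr}M-\operatorname{tr}M^2)\big]=\mathbb E_u\operatorname{tr}(MYY^T)\le u\operatorname{tr}S,$$

where we used $MYY^T=uS-u^2SR^{-1}S$. All three terms on the left are nonnegative. Thus

$$uf'(u)/f(u)=a\,\mathbb E_u\operatorname{tr}M\le a\sqrt{u\operatorname{tr}S}.$$

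Integrating gives $\log(f(1)/f(0))\le2a\sqrt{\operatorname{tr}S}$, which proves the first inequality. The second is the arithmetic–geometric mean inequality. □

For $\lambda>0$, define

$$\ell_{j,m}(W)=e^{j\lambda/2}\det(I_j-\lambda W^{-1})^{(m-j-1)/2}$$

if $W\succ\lambda I_j$, and set $\ell_{j,m}(W)=0$ otherwise. Put $\ell_{0,m}=1$. By (6), for $W\sim\mathcal W(j,m)$ and every nonnegative $f$,

$$\mathbb E[\ell_{j,m}(W)f(W)]=\mathbb Ef(W+\lambda I_j). \tag{7}$$

We give the $k$-set $I$ the weight

$$w_I=\ell_{k,k}(A_IA_I^T)=\ell_{k,k}(A_I^TA_I).$$

The two expressions agree because $A_I$ is square. Each of them yields one of the following identities.

**Lemma 2.2.** *For $J\subseteq I$,*

$$\mathbb E[w_I\mid A_J]=\ell_{|J|,k}(A_JA_J^T),\qquad \mathbb E[w_I\mid A^TA]=\ell_{k,n}(A^TA).$$

*Proof.* Let $\mathbb Q_I$ be the probability measure with density $w_I$. By (7), passing to $\mathbb Q_I$ translates the law of $A_IA_I^T$ by $\lambda I_k$. It therefore translates the law of the principal submatrix $A_JA_J^T$ by $\lambda I_{|J|}$. By right orthogonal invariance, $\mathbb E[w_I\mid A_J]$ is a function of $A_JA_J^T$. This proves the first identity.

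Passing to $\mathbb Q_I$ also translates the law of $A_I^TA_I$ by $\lambda I_k$, and it leaves $A_{I^c}$ independent and standard Gaussian. Hence it translates the law of $A^TA$ by $\lambda I_k$. This proves the second identity. □

Put $\Psi(j,m)=\mathbb E\,\ell_{j,m}(W)^2$ for $W\sim\mathcal W(j,m)$.

**Lemma 2.3.** *(a) If $j<m$, then $\Psi(j,m)\le e^{j\lambda/2}$.*

*(b) Let $\delta>0$ and $j\le(1-\delta)m$, with $m$ sufficiently large in terms of $\delta$. For $p=2,3$,*

$$\mathbb E\,\ell_{j,m}(W)^p\le\exp\big(C_\delta(\lambda+\lambda^2)j/m\big).$$

*(c) Suppose $m\to\infty$, $j/m\to y\in(0,1)$, and $\lambda\to\lambda_0<\infty$. Then $\log\ell_{j,m}(W)$ converges in law to a finite random variable. Moreover, $\Psi(j,m)$ converges to a finite number $\Psi_\infty(y,\lambda_0)$ that depends only on $y$ and $\lambda_0$.*

*Proof.* Put $a=(m-j-1)/2\ge0$. By (7),

$$\mathbb E\,\ell_{j,m}(W)^p=\mathbb Ee^{(p-1)Y},\qquad Y=\frac{j\lambda}2-a\log\det(I_j+\lambda W^{-1}).$$

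Since $Y\le j\lambda/2$, part (a) follows.

For (b), write $W=XX^T$ and put $x_0=\delta^2m/16$. By (G2), $W\succeq x_0I_j$ except with probability $e^{-\delta^2m/32}$. Define $\widetilde Y\ge Y$ by replacing each eigenvalue $x$ of $W$ with $\max(x,x_0)$. The function

$$\sigma\mapsto\log\big(1+\lambda/\max(\sigma^2,x_0)\big)$$

is $2\lambda x_0^{-3/2}$-Lipschitz, and the vector of singular values is a 1-Lipschitz function of $X$. Hence $\widetilde Y$ is $C_\delta\lambda\sqrt{j/m}$-Lipschitz in $X$.

Each diagonal entry of $W^{-1}$ has the law of $1/\chi^2_{m-j+1}$. Thus $a\,\mathbb E\operatorname{tr}W^{-1}=j/2$ and $\mathbb E(\operatorname{tr}W^{-1})^2\le C_\delta j^2/m^2$. Using $z-\log(1+z)\le z^2/2$ and Cauchy–Schwarz, we obtain

$$\mathbb E\widetilde Y\le\frac{aj\lambda^2}{2x_0^2}+a\lambda\,\mathbb E\big[\operatorname{tr}W^{-1};\ W\not\succeq x_0I_j\big]\le C_\delta(\lambda+\lambda^2)\frac jm.$$

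Now (G1) proves (b).

For (c), we use the theorem of Bai and Silverstein [16, Theorem 1.1]. Let $\mathrm{MP}_y$ denote the Marchenko–Pastur law, and let $f$ be analytic near $[(1-\sqrt y)^2,(1+\sqrt y)^2]$. Then $\operatorname{tr}f(W/m)-j\int f\,d\mathrm{MP}_{j/m}$ converges to a Gaussian law that depends only on $f$ and $y$. For $f(x)=1/x$ the centering term is $jm/(m-j)$.

On the event $W\succeq x_0I_j$, Taylor's formula shows that $Y$ and $\log\ell_{j,m}(W)$ equal

$$\frac{\lambda j}{2(m-j)}-\frac{a\lambda}{m}\Big[\operatorname{tr}(W/m)^{-1}-\frac{jm}{m-j}\Big]\pm\frac{a\lambda^2}{2m^2}\operatorname{tr}(W/m)^{-2}+O(1/m),$$

with the upper and lower sign, respectively. Apply the theorem to $1/x$ and $1/x^2$. Both variables then converge in law, and their limits depend only on $(y,\lambda_0)$. Part (b) makes $e^Y$ uniformly integrable, so $\Psi(j,m)=\mathbb Ee^Y$ converges as claimed. □

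## 3 Proof of the Asymptotic Formula

Complete $U$ to a Haar orthogonal matrix $[U\ V]$. Then $\sigma_{\min}(U_I)=\sigma_{\min}(V_{I^c})$; see [5, Section 1]. We may therefore assume $k\le n/2$. Passing to subsequences, we may also assume $k/n\to\alpha\in[0,1/2]$.

*Proof of the upper bounds in Theorem 1.1.* The matrix $B=U_I^TU_I$ has the matrix beta density [15], which is proportional to

$$\det(B)^{-1/2}\det(I_k-B)^{(n-2k-1)/2}.$$

For $0<t<1$, substitute $B=tI_k+(1-t)B'$. The Jacobian is $(1-t)^{k(k+1)/2}$, and $\det B\ge(1-t)^k\det B'$. Therefore

$$\mathbb P\big(\sigma_{\min}(U_I)^2\ge t\big)\le(1-t)^{k(n-k)/2}.$$

At $t=\theta\tau_{n,k}$, the expected number of such sets is at most $N^{1-\theta}$. Markov's inequality gives the upper bound on their number for $\theta<1$. It also shows that, with high probability, there are none for $\theta>1$. □

*Proof of the lower bounds in Theorem 1.1.* Fix $\theta,\varepsilon>0$ with $\theta+2\varepsilon<1$, and take

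$$\lambda=\frac{2\theta\log N}{k}.$$

Then $e^{k\lambda/2}=N^\theta$ and $2\theta\log2\le\lambda\le2\log(en/k)$. Let $\mathcal T_I$ be the event

$$w_I\le N^{\theta+\varepsilon}\quad\text{and}\quad\sigma_{\min}(U_I)^2\ge\frac{\theta\tau_{n,k}}{1+\varepsilon}.$$

We first show that $\mathbb Q_I(\mathcal T_I)\to1$. Under $\mathbb Q_I$, write $A_IA_I^T=W+\lambda I_k$ with $W\sim\mathcal W(k,k)$. Put $Z=\log\det(I_k+\lambda W^{-1})\ge0$. Expansion in principal minors gives

$$\mathbb E\det(W+\lambda I_k)=\sum_{i=0}^k\binom ki\frac{k!}{i!}\lambda^i\le k!\,e^{2\sqrt{k\lambda}}.$$

Also $\mathbb E\log\det W\ge\log k!-2(1+\log k)$. Since $N\ge\max(n,2^k)$, Jensen's inequality yields

$$\mathbb EZ\le2\sqrt{k\lambda}+2(1+\log k)=o(\log N).$$

As $w_I=N^\theta e^{Z/2}$, the first condition in $\mathcal T_I$ holds with $\mathbb Q_I$-probability tending to one.

Next, $\lambda\|A_I^{-1}\|^2\le1$ and $\lambda\|A_I^{-1}\|_F^2\le Z$, and $Z=o(n)$ in probability. Apply (G1) and (G3) to the independent matrix $A_{I^c}$. With $\mathbb Q_I$-probability tending to one,

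$$\|A_{I^c}A_I^{-1}\|^2\le(1+o(1))\frac{n-k}{\lambda}.$$

Since $\lambda/(n-k)=\theta\tau_{n,k}\to0$, the second condition follows from (5).

Define

$$L=\frac1N\sum_Iw_I,\qquad L'=\frac1N\sum_Iw_I\mathbf 1_{\mathcal T_I}.$$

We have shown that $\mathbb E(L-L')\to0$, and $\mathbb EL=1$. It suffices to prove

$$\mathbb P(L'\ge N^{-\varepsilon})\to1. \tag{8}$$

Indeed, $L'\ge N^{-\varepsilon}$ forces at least $N^{1-\theta-2\varepsilon}$ of the events $\mathcal T_I$ to occur. Both lower bounds then follow because $\theta$ and $\varepsilon$ are arbitrary.

The weights $w_I$ and $w_J$ are conditionally independent given $A_{I\cap J}$. By Lemma 2.2, $\mathbb Ew_Iw_J=\Psi(|I\cap J|,k)$ for $I\ne J$. Using the truncation for the diagonal terms, we get

$$\mathbb EL'^2\le N^{\theta+\varepsilon-1}+\sum_{j<k}\pi_j\Psi(j,k),\qquad \pi_j=\frac1N\binom kj\binom{n-k}{k-j}. \tag{9}$$

*Case $\alpha>0$.* Here $\lambda\to\lambda_0=2\theta h(\alpha)/\alpha$. By Lemma 2.3(a), the terms with $j>(1-\delta)k$ contribute at most

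$$N^{\theta-1}\sum_{i\le\delta k}\binom ni^2,$$

which tends to zero for small fixed $\delta$. In the remaining terms, $\Psi(j,k)$ is bounded by Lemma 2.3(b). Under the hypergeometric law $(\pi_j)$, the ratio $j/k$ tends to $\alpha$ in probability. Lemma 2.3(c) therefore gives

$$\limsup\mathbb EL'^2\le\Psi_\infty(\alpha,\lambda_0).$$

Now put $L_0=\mathbb E[L\mid A^TA]=\ell_{k,n}(A^TA)$. The ratio $k/n$ has the same limit $\alpha$, so

$$\mathbb EL_0^2=\Psi(k,n)\to\Psi_\infty(\alpha,\lambda_0).$$

Thus $A^TA$ accounts asymptotically for the whole variance. To make this precise, note that for every $M>0$,

$$0\le\mathbb E[(L-L')L_0]\le M\,\mathbb E(L-L')+\mathbb EL_0^3/M.$$

Lemma 2.3(b) bounds $\mathbb EL_0^3$. Hence $\mathbb EL'L_0=\mathbb EL_0^2-o(1)$, and consequently $\mathbb E(L'-L_0)^2\to0$. Since $\log L_0$ converges in law to a finite variable, (8) follows.

*Case $\alpha=0$.* A uniform $k$-set contains a given $i$-set with probability at most $(k/n)^i$. Therefore

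$$\sum_j\pi_j\binom ji\le\binom ki(k/n)^i. \tag{10}$$

Put $\zeta=e(k/n)^{1-\theta}$, so that $\zeta\to0$. Since $e^{\lambda/2}\le(en/k)^\theta$, Lemma 2.3(a) and (10) give $\pi_j\Psi(j,k)\le\binom kj\zeta^j$. If $k\zeta\to0$, the sum in (9) is at most $(1+\zeta)^k=1+o(1)$.

Otherwise, along a subsequence, $k\zeta$ is bounded below. Then $k$ is at least a fixed positive power of $n$, so $\lambda^2/k\to0$. The terms with $j>k/2$ contribute at most $2^k\zeta^{k/2}=o(1)$. For $j\le k/2$, Lemma 2.3(b) gives $\Psi(j,k)\le(1+z)^j$ with $z=O(\lambda^2/k)$. By (10), these terms contribute at most

$$(1+zk/n)^k\le\exp\big(O(\lambda^2k/n)\big)=1+o(1).$$

In both situations $\mathbb EL'^2\le1+o(1)$ and $\mathbb EL'\to1$, which proves (8). □

## 4 Determinant Weights

In Sections 4 and 5 we assume $k/n\to\alpha\in(0,1)$ and fix $c>0$. By (G2) and (5), there is $s>0$ such that, with high probability, every $I\in\mathcal G_c$ satisfies $A_IA_I^T\succeq sI_k$. We decrease $s$ so that $\kappa=\alpha s/2$ is smaller than $h(\alpha)$.

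Call a set $J$ with $|J|\le k$ *good* if $A_JA_J^T\succeq sI_{|J|}$. Subsets of good sets are good.

Put

$$V_I=\log\frac{\det(A_I)^2}{k!},\qquad\omega=\sqrt{n\log n}.$$

The difference $V_I-\log(Nd_I)$ does not depend on $I$. It has the law of $\sum_{n-k<i\le n}\log(\chi_i^2/i)$, so it is bounded in probability.

**Lemma 4.1.** *A fixed $k$-set $I$ is good with probability at most $e^{-\kappa n+o(n)}$. For fixed $x>0$,*

$$\mathbb P(V_I\ge x\omega)\le e^{-x^2n/2+o(n)},\qquad\mathbb P(V_I\ge x\omega,\ I\text{ good})\le e^{-(x^2/2+\kappa)n+o(n)}.$$

*Proof.* The first assertion is Lemma 2.1 with $\nu=0$. Let $\gamma=\lceil x\sqrt{n/\log n}\rceil$. The moments of the $\chi^2$ distribution give

$$\log\mathbb Ee^{\gamma V_I}=\sum_{l=0}^{\gamma-1}\log\binom{k+2l}{2l}\le\gamma^2\big(\log(k/\gamma)+O(1)\big)=\frac{x^2n}2+o(n).$$

Since $\gamma x\omega\ge x^2n$, Markov's inequality proves the second assertion.

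Under the measure with density $e^{\gamma V_I}/\mathbb Ee^{\gamma V_I}$, the matrix $A_IA_I^T$ has law $\mathcal W(k,k+2\gamma)$. By Lemma 2.1, the probability that $I$ is good under this measure is at most

$$\exp\big(-ks/2+2\gamma\sqrt{ks}\big)=e^{-\kappa n+o(n)}.$$

Multiplying by $e^{-\gamma x\omega}\,\mathbb Ee^{\gamma V_I}$ proves the last assertion. □

**Lemma 4.2.** *Let $0<x<\sqrt{2h(\alpha)}$ and $\varepsilon>0$. With high probability, at least $\exp((h(\alpha)-x^2/2-\varepsilon)n)$ sets $I$ satisfy $V_I\ge(x-\varepsilon)\omega$.*

*Proof.* Take a small $\delta>0$ with $4h(\delta)<h(\alpha)-x^2/2$. Put

$$m=\lfloor n^{1-\delta}\rfloor,\qquad m_0=\lceil n^{1/2+\delta}\rceil,\qquad\gamma=x\sqrt{n/\log n}.$$

A *candidate* is a $(k-m)$-subset $J$ of $[n]\setminus[m]$. There are $e^{h(\alpha)n+o(n)}$ candidates. For $j\le m$, let $\Pi_{J,j}$ be the orthogonal projection onto the complement of the span of the rows indexed by $J\cup\{j+1,\dots,m\}$. It has rank $j$, and

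$$V_{J\cup[m]}=\log\frac{m!\det(A_JA_J^T)}{k!}+\sum_{j=1}^m\log\frac{\|\Pi_{J,j}a_j\|^2}{j}. \tag{11}$$

We reveal $a_m,a_{m-1},\dots$ in turn and retain the candidates for which the new term is large.

*Overlaps.* Call $J$ and $J'$ *far* if $|J'\setminus J|\ge\delta n$. Each candidate is far from all but at most $e^{2h(\delta)n}$ others.

For a far pair, condition on the rows that define $\Pi_{J,j}$. The range of $\Pi_{J',j}$ is then uniformly distributed in a space of dimension $D\ge\delta n$ that contains the range of $\Pi_{J,j}$. Thus $\|\Pi_{J,j}\Pi_{J',j}\|_F$ has mean at most $j/\sqrt D$. It is a 1-Lipschitz function on $SO(D)$, so it exceeds its mean by $u$ with probability at most $e^{-c_1Du^2}$, for an absolute constant $c_1>0$ [13]. Take $u=\log n$ and a union bound. With high probability,

$$\operatorname{tr}(\Pi_{J,j}\Pi_{J',j})\le n^{-\delta/2}j \tag{12}$$

for all far pairs and all $m_0\le j\le m$.

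*One step.* Fix such a $j$, and condition on all rows other than $a_1,\dots,a_j$. Assume (12) for this $j$, and let $\mathcal F$ be a family of at least $e^{3h(\delta)n}$ candidates. Put $u=\gamma/\sqrt j$ and $\beta=2\gamma/j$. Uniformly in $j$, we have $\beta\to0$ and $x^2n^\delta/\log n\le u^2\le\sqrt n$.

We claim that, except with probability $e^{-\delta^2u^2/8}$, a fraction at least $e^{-(1+4\delta)u^2}$ of $\mathcal F$ satisfies

$$\|\Pi_{J,j}a_j\|\ge\sqrt j+(1-2\delta)u. \tag{13}$$

Let $g_J(a_j)$ be the density of the centered Gaussian law with covariance $I_k+\beta\Pi_{J,j}$, relative to the standard law. Gaussian integration gives

$$\mathbb Eg_Jg_{J'}=\det(I_k-\beta^2\Pi_{J,j}\Pi_{J',j})^{-1/2}\le\exp\big(\beta^2\operatorname{tr}(\Pi_{J,j}\Pi_{J',j})\big).$$

This is $e^{o(u^2)}$ for far pairs and at most $e^{4u^2}$ for all pairs. The pairs that are not far form a fraction at most $e^{-h(\delta)n}$ of $\mathcal F^2$. Hence the average of $g_J$ over $\mathcal F$ has second moment $e^{o(u^2)}$.

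Let $\mathcal E_J$ be the event that $\|\Pi_{J,j}a_j\|$ is within $\delta u$ of $\sqrt j+u$. Under the density $g_J$, this norm has the law of $\sqrt{1+\beta}\,\chi_j$. Therefore $\mathbb Eg_J\mathbf 1_{\mathcal E_J}\to1$. On $\mathcal E_J$,

$$\log g_J=\frac{\beta\|\Pi_{J,j}a_j\|^2}{2(1+\beta)}-\frac j2\log(1+\beta)\le(1+3\delta)u^2.$$

By the Paley–Zygmund inequality, the average of $g_J\mathbf 1_{\mathcal E_J}$ is at least $1/2$ on a set $\mathcal A$ of Gaussian measure $e^{-o(u^2)}$. At every point of $\mathcal A$, a fraction at least $e^{-(1+4\delta)u^2}$ of the events $\mathcal E_J$ occurs. By (G1), the row $a_j$ is within distance $\delta u$ of $\mathcal A$, except with probability $e^{-\delta^2u^2/8}$. Projections are contractions, so the claim follows.

*Iteration.* Start with the candidates for which the first term of (11) is at least $-\sqrt n$. This term has mean and variance $O(\log n)$. By the inequalities of Chebyshev and Markov, at least half of the candidates qualify with high probability.

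Apply the claim for $j=m,\dots,m_0$, retaining each time the candidates that satisfy (13). The failure probabilities sum to $o(1)$. Since

$$\sum_{j=m_0}^m\frac1j=\Big(\frac12-2\delta+o(1)\Big)\log n,$$

the family always has at least $\exp((h(\alpha)-x^2/2-o(1))n)$ members. The claim therefore applies at every step. By (13), each retained candidate receives from these steps a contribution to (11) of at least

$$(1-3\delta)\sum_{j=m_0}^m\frac{2\gamma}j\ge(1-8\delta)x\omega.$$

Finally, conditionally on the revealed rows, the sum of the terms with $j<m_0$ has mean and variance $O(\log n)$. With high probability it is at least $-\sqrt n$ for half of the retained candidates. Choosing $\delta$ with $9\delta x<\varepsilon$ completes the proof. □

*Proof of Theorem 1.2.* Lemmas 4.1 and 4.2 give (3). For (4), choose $\varepsilon>0$ so small that

$$(x+2\varepsilon)^2/2+2\varepsilon\le x^2/2+\kappa/3\qquad\big(0\le x\le\sqrt{2h(\alpha)}\big).$$

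For $x=0,\varepsilon,2\varepsilon,\dots$, let $\mathcal C_x$ consist of the good $k$-sets with $x\omega\le V_I<(x+\varepsilon)\omega$. Add the good $k$-sets with $V_I<0$ to $\mathcal C_0$.

By Lemma 4.1, with high probability every nonempty $\mathcal C_x$ satisfies $x^2/2\le h(\alpha)-\kappa+\varepsilon$ and

$$|\mathcal C_x|\le\exp\big((h(\alpha)-x^2/2-\kappa+\varepsilon)n\big).$$

For these finitely many $x$, apply Lemma 4.2 at $x+2\varepsilon$. It gives at least $e^{2\kappa n/3}|\mathcal C_x|$ sets whose volume exceeds that of every member of $\mathcal C_x$. Thus no good set has maximum volume. Moreover, $\mathcal C_x$ carries at most a fraction $e^{-2\kappa n/3}$ of any nondecreasing weight. Summing over $x$ proves (4) with $c'=\kappa/2$. □

## 5 Stable Selection Rules

Put $q=\lceil\sqrt n\rceil$. We shall show that a Hamming ball of small linear radius contains at most $n^{O(q)}$ good sets of size close to $k$. On the other hand, each unseen row reduces the probability of completing such a set by a factor $e^{-\Omega(q)}$. A logarithmic number of unseen rows therefore rules out the whole ball.

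**Lemma 5.1.** *Let $B$ be a fixed $(k-p-\nu)\times k$ matrix of full row rank, and append $p$ independent standard Gaussian rows. The probability that the resulting row Gram matrix has smallest eigenvalue at least $s$ is at most*

$$e^{\nu^2}\det\big(I_{k-p-\nu}+\tfrac s2(BB^T)^{-1}\big)^{-p/2}.$$

*Proof.* Let $G$ consist of the new rows, and let the columns of $Z$ be an orthonormal basis of $\ker B$. Put $X=GZ$ and $Y=GB^+$, so that $G-YB=XZ^T$. The matrices $X$ and $Y$ are independent, and $XX^T\sim\mathcal W(p,p+\nu)$. The rows of $Y$ are independent Gaussian vectors with covariance $(BB^T)^{-1}$.

Test the Gram matrix on the vectors $(-Y^Ty,y)$. The event in question then implies $XX^T\succeq sYY^T$. By Lemma 2.1, its probability is at most $e^{\nu^2}\mathbb Ee^{-s\|Y\|_F^2/4}$, which equals the stated bound. □

**Lemma 5.2.** *There is $b>0$ such that, with high probability, every $J\subseteq[n]$ with $k-2q\le|J|\le k$ satisfies*

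$$\log\det\big(I_{|J|}+\tfrac s2(A_JA_J^T)^{-1}\big)\ge2bq. \tag{14}$$

*Proof.* We use a theorem of Szarek [17]. There are absolute constants $c_0,C_0>0$ such that, for $i\le k/2$, the $i$th smallest singular value of a $k\times k$ standard Gaussian matrix exceeds $C_0i/\sqrt k$ with probability at most $C_0e^{-c_0i^2}$.

Take $i$ to be a fixed multiple of $q$ with $i\ge3q$ and $c_0i^2\ge n$. By a union bound, with high probability every $A_IA_I^T$ with $|I|=k$ has $i$ eigenvalues below a constant $C_1$. By interlacing, every $A_JA_J^T$ in the statement has at least $q$ such eigenvalues. Take $2b=\log(1+s/(2C_1))$. □

Fix $m=\lceil4/b\rceil$ and $\rho\in(0,1/4)$ with $h(2\rho)\le b/2$. Put

$$t=\Big\lceil\frac{4m\log n}{\alpha b}\Big\rceil.$$

**Lemma 5.3.** *With high probability the following holds for every $S\subseteq[n]$. There are at most $n^{mq}$ good sets $J$ with $k-t\le|J|\le k$ and $|J\triangle S|\le\rho n$.*

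*Proof.* By the Sauer–Shelah lemma, a family of more than $n^{mq}$ subsets of $[n]$ realizes every intersection pattern on some set $Q$ of size $mq$. Partition $Q$ into $q$-sets $Q_1,\dots,Q_m$. If the assertion fails, there are good sets $J_1,\dots,J_m$, with sizes in $[k-t,k]$, such that

$$J_l\cap Q=Q_l,\qquad|J_l\triangle J_1|\le2\rho n.$$

There are at most $2^ne^{mh(2\rho)n}n^{mq}$ choices of these sets and of the partition. Fix one choice, and condition on the rows outside $Q$. The events that the sets $J_l$ are good are then independent. If every $J_l\setminus Q_l$ satisfies (14), Lemma 5.1 bounds the probability of each event by $\exp(t^2-bq^2)$.

Apart from the exceptional event in Lemma 5.2, the failure probability is thus at most

$$\exp\big(n\log2+mbn/2-mbn+o(n)\big)=o(1).\qquad\square$$

**Lemma 5.4.** *Let $H\subseteq[n]$ have size $t$. Let $S$ be a random subset of $[n]$ such that $(A_{H^c},S)$ is independent of $A_H$. With high probability, uniformly in $H$ and $S$, no good $k$-set $I$ satisfies both*

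$$|I\triangle S|\le\rho n/2\quad\text{and}\quad|I\cap H|\ge\alpha t/2.$$

*Proof.* Condition on $(A_{H^c},S)$. We may assume the conclusions of Lemmas 5.2 and 5.3 for subsets of $H^c$, since these depend only on $A_{H^c}$.

For a set $I$ as in the statement, $I\setminus H$ is good and is within distance $\rho n$ of $S$. This leaves at most $2^tn^{mq}$ possibilities for $I$. Apply Lemma 5.1 with $B=A_{I\setminus H}$ and $\nu=0$. Each possibility is good with conditional probability at most $e^{-\alpha tbq/2}\le n^{-2mq}$. A union bound finishes the proof. □

*Proof of Theorem 1.3.* Put $\eta=\rho/32$. Choose a uniform $t$-set $H$ independently of $A$, and let $A'$ be obtained by resampling the rows in $H$.

For (a), resample these rows one at a time. The triangle inequality gives $\mathbb E\operatorname{dist}(\mu_A,\mu_{A'})\le t\Delta$. Given $(A,A',H)$, draw $(I_0,S)$ from an optimal coupling of $\mu_A$ and $\mu_{A'}$. Then $(A,I_0)$ is independent of $H$. Given $H$, the pair $(A_{H^c},S)$ is independent of $A_H$.

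If some good $k$-set is within distance $\eta n$ of $I_0$, let $I$ be the first one in a fixed ordering. It is a function of $(A,I_0)$. By Chebyshev's inequality, $|I\cap H|\ge\alpha t/2$ except with probability $o(1)$. If also $|I_0\triangle S|\le\eta n$, then $I$ is a set of the kind excluded by Lemma 5.4. The probability that $I$ exists is therefore at most

$$\mathbb P(|I_0\triangle S|>\eta n)+o(1)\le\frac{t\Delta}{\eta n}+o(1).$$

For (b), use the orthogonal Hoeffding decomposition $F=\sum_{|Q|\le D}F_Q$ with respect to the rows. It gives

$$\mathbb E\|F(A)-F(A')\|^2=2\sum_Q\mathbb P(Q\cap H\ne\emptyset)\,\mathbb E\|F_Q\|^2\le2KDt.$$

Put $S=\{i:F_i(A')\ge1/2\}$. Let $I$ be the first good $k$-set with $\|F(A)-\mathbf 1_I\|^2\le\eta n$, if one exists. Whenever $\|F(A)-F(A')\|^2\le\eta n$, we have

$$|I\triangle S|\le4\|F(A')-\mathbf 1_I\|^2\le16\eta n=\rho n/2.$$

The argument for (a) now bounds the probability that $I$ exists by $2KDt/(\eta n)+o(1)$. Since $t=O(\log n)$, both parts follow. □

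*Proof of Theorem 1.4.* Let $I$ maximize $\sigma_{\min}(U_I)$ among the $k$-sets within distance $r$ of $I_0$. For each $i$, couple $I_0$ optimally with an output $S_i$ on $A^{(i)}$. Realize these couplings on one probability space, conditionally independently given $(A,I_0)$. Then $(A_{[n]\setminus\{i\}},S_i)$ is independent of $a_i$, and

$$\sum_i\mathbb E|I\triangle S_i|\le n(\Delta+r).$$

Put $R=\lceil2n(\Delta+r+1)/(\varepsilon k)\rceil$. By Markov's inequality, with probability at least $1-\varepsilon$ there are at least $k/2$ indices $i\in I$ with $|I\triangle S_i|\le R$.

Let $x=(R+2)\log(n+1)$. For a $k$-set $J\ni i$, put $B=A_{J\setminus\{i\}}$ and $\Sigma=(BB^T)^{-1}$, and let $z$ be a unit vector in $\ker B$. Conditionally on the other rows, the inequalities

$$(a_iz)^2\le2x,\qquad\|a_iB^+\|^2\ge\tfrac12\operatorname{tr}\Sigma-2x\|\Sigma\| \tag{15}$$

hold except with probability $3e^{-x}$. The first is the Gaussian tail bound. The second follows from [18, Lemma 1], which gives

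$$\mathbb P\Big(\|a_iB^+\|^2<\operatorname{tr}\Sigma-2\sqrt{x\operatorname{tr}\Sigma^2}\Big)\le e^{-x}.$$

A ball of radius $R$ contains at most $(n+1)^R$ sets. Hence, except with probability $3/n$, (15) holds for every $i$ and every $k$-set $J\ni i$ within distance $R$ of $S_i$.

We may therefore assume that (15) holds with $J=I$ for at least $k/2$ indices $i\in I$. The $i$th diagonal entry of $(A_IA_I^T)^{-1}$ is $(a_iz)^{-2}$. Thus

$$\operatorname{tr}(A_IA_I^T)^{-1}\ge\frac k{4x}.$$

Fix one of these indices, and put $v=\sigma_{\min}(A_I)^2$. Interlacing gives

$$\|\Sigma\|\le1/v,\qquad\operatorname{tr}\Sigma\ge k/(4x)-1/v.$$

The row combination $a_i-a_iB^+B$ has squared norm $(a_iz)^2$. Consequently,

$$2x\ge(a_iz)^2\ge v\|a_iB^+\|^2\ge\frac{vk}{8x}-\frac12-2x.$$

It follows that $v\le36x^2/k$. By (G2), $\sigma_{\min}(A)\ge\frac12(1-\sqrt\alpha)\sqrt n$ with high probability. The second inequality in (5) now proves the theorem. □

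We finish by checking that sampling with the determinant weights of [5] belongs to the class just considered.

**Proposition 5.5.** *The rule $\mu_A(I)=d_I$ has sensitivity at most $4$.*

*Proof.* Fix $i$ and put $B=A_{[n]\setminus\{i\}}$. Conditional on $i\notin I$, the set $I$ has the determinantal law of the column space of $B$. Conditional on $i\in I$, the set $I\setminus\{i\}$ has the determinantal law of the subspace $\{By:a_iy=0\}$.

Determinantal laws of nested subspaces can be coupled so that the sampled sets are nested [19, Theorem 6.2]. The two conditional laws of $I$ can therefore be coupled to differ by one exchange. Thus $\mu_A$ is within distance $2$ of its conditional law on $i\notin I$. That law does not depend on $a_i$, so $\operatorname{dist}(\mu_A,\mu_{A^{(i)}})\le4$. □

In the proportional regime, a sample from the determinant weights therefore needs a linear number of exchanges to reach $\mathcal G_c$, with high probability, however the exchanges are chosen.
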